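# Forecast-Free Regulation of Virtual Power Plants on Linearized Feeders: A Constraint Margin ε Gives Worst-Case Competitive Ratio Θ(1/ε)

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to a constant factor, the worst-case value of perfect foresight to a virtual power plant that pays both to operate its distributed energy resources (DERs) and to move their setpoints. The network model is linear. DER costs are convex and nonnegative, and operating regions are convex and independent of past dispatch. Costs, regions, loads, and substation setpoints may otherwise vary arbitrarily, provided that each step is feasible. Suppose that every voltage and tracking limit may be exceeded by a fraction ε of the range over which the DERs can move the constrained quantity. We give a price-based controller that uses no forecasts and pays at most 1+ε times a clairvoyant's operating cost plus 2+2/ε times its movement cost. These factors do not depend on the number of DERs, the network, or the horizon. A variant with one broadcast per step tolerates slow DERs and bounds the number of steps with violations. For discrete DERs with fixed levels, a common power factor, and equal movement prices as their only cost, a second controller on radial feeders tracks the setpoint to within two device steps, and its competitive ratio depends only on the margin relative to the voltage band. Lower bounds on radial feeders show that the dependence on the margin has optimal order in both settings. With no margin, the worst-case ratio grows at least as the square root of the number of DERs.**

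*Index Terms*—Virtual power plants, distribution systems, online multi-period optimization, competitive analysis, discrete devices.

## I. Introduction

A distribution feeder acts as a virtual power plant when its DERs jointly follow a power setpoint at the substation and keep voltages within limits. Dall'Anese, Guggilam, Simonetto, Chen, and Dhople [1] obtained this behavior by broadcasting dual variables computed from measurements. They bounded the distance between their iterates and the optimizer of a regularized single-period problem. They also observed that the controller is myopic, and left online multi-period optimization and discrete devices for future work.

Myopia can be expensive, because moving a setpoint wears equipment. If two DERs take turns at being slightly cheaper, the single-period optimizer may transfer the entire output between them at every step, for a negligible saving. A more demanding benchmark is a *clairvoyant* dispatcher, which knows all future data and minimizes operating cost plus wear. We ask whether a controller with no forecast can stay within a constant factor of this benchmark, however many DERs participate.

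It cannot if the network limits are exact. It can if they carry any fixed relative margin ε, and the best worst-case factor is then of order 1/ε. The main idea is to let each DER run a two-dimensional online algorithm on its own cost plus a broadcast price. A price is positive only where the controller has used up its margin, which the clairvoyant may not use at all. Each unit of price therefore yields a gain of at least ε over the clairvoyant, and this gain pays for the movement that the price causes.

Prior work on real-time feeder control mainly concerns stability and the tracking of instantaneous optimizers; see [2], [3] and the recent overview [4]. Discrete devices have been handled by controlling the accumulated error [2], [5] or by randomized rounding [6]. To our knowledge, this literature has no bound on total cost and wear relative to a clairvoyant that is independent of the size of the fleet.

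The multi-period problem is an instance of convex function chasing, which extends convex body chasing [7], [8]. In dimension $d$, Sellke's functional Steiner point is $(d+1)$-competitive [9], and lower bounds of order $\sqrt d$ are known [7], [10]. Here $d$ is twice the number of DERs. Dimension-free ratios are available under sharpness or strong convexity of the costs [11], [12], neither of which is assumed below. Bansal and Coester [13] obtain a logarithmic ratio for separable nonincreasing convex costs under a single budget constraint.

The closest result is that of Bhattacharya, Buchbinder, Levin, and Saranurak [14]. They chase packing–covering polytopes in $\ell_1$ with a $(1+\varepsilon)$ violation and ratio $O(\varepsilon^{-1}\log(s/\varepsilon))$, where $s$ is the row sparsity. Their margin is relative to the right-hand side and ours is relative to the controllable range, so neither result contains the other. Theorem 1 has no dependence on dimension. It admits signed sensitivities, general convex costs, and convex device regions that are respected exactly.

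Several ingredients are borrowed. The local rule is Sellke's, and Lemma 1 is his estimate with its two parts kept separate. The usefulness of a factor of exactly one on service cost is known from metrical task systems [15], and comparison with a more constrained benchmark goes back to [16]. The proof for discrete DERs combines a resistive-network potential, an idea used in [17], with a discrete form of an $L^1$ estimate of Brezis and Strauss [18]. The contributions here are the price decomposition (Theorems 1 and 2), the discrete controller (Theorem 3), and the matching lower bounds on radial feeders (Theorem 4).

Section II gives the model. Section III presents the controllers and their guarantees, Section IV gives the lower bounds, and Section V concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Device Model

Let $\mathcal G$ be the set of DERs and let $k=1,2,\dots$ index time. DER $i$ has setpoint $\mathbf x_i^k=(P_i^k,Q_i^k)$, which lies in a fixed compact rating set $\mathcal X_i\subset\mathbb R^2$. The initial setpoint $\mathbf x_i^0$ is given.

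*Assumption 1.* The operating region $\mathcal Y_i^k\subseteq\mathcal X_i$ is nonempty, compact, and convex. The cost $f_i^k:\mathcal Y_i^k\to[0,\infty)$ is continuous and convex. Neither depends on earlier setpoints. □

The last condition excludes coupling through a state of charge. Changing a setpoint by $\boldsymbol\Delta$ costs $\|\boldsymbol\Delta\|_i$, where $\|\cdot\|_i$ is any norm on $\mathbb R^2$, with dual norm $\|\cdot\|_{i,*}$. Wear prices may thus differ between DERs, and between active and reactive power.

### B. Network Model and Margins

As in [1], the monitored voltages and the feeder-head power are modeled as affine functions of the setpoints. The voltage limits and the two tracking inequalities then read

$$\mathbf A\mathbf x^k:=\sum_{i\in\mathcal G}\mathbf A_i\mathbf x_i^k\le\mathbf b^k. \tag{1}$$

The vector $\mathbf b^k$ collects the effects of loads, limits, and the substation setpoint. No structure is imposed on $\mathbf A$, so meshed and multiphase networks are included.

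Let $\mathbf a_{ji}^{\mathsf T}$ be row $j$ of $\mathbf A_i$. The *swing* of constraint $j$ is the range over which the fleet can move its left-hand side. We scale each nonconstant row to have unit swing, so that

$$\sum_{i\in\mathcal G}\ \max_{\mathbf x,\mathbf x'\in\mathcal X_i}\mathbf a_{ji}^{\mathsf T}(\mathbf x-\mathbf x')\le 1\qquad\text{for all } j. \tag{2}$$

A controller has *margin* $\varepsilon\in(0,1]$ if it always satisfies $\mathbf x_i^k\in\mathcal Y_i^k$ and $\mathbf A\mathbf x^k\le\mathbf b^k+\varepsilon\mathbf 1$. For example, if the fleet can move a voltage by 0.1 pu, then $\varepsilon=0.05$ permits an excess of 0.005 pu. Equivalently, the controller obeys the true limits and the benchmark obeys tightened ones.

## III. Competitive Regulation of the Feeder

### A. Problem Formulation

For a trajectory $\mathbf y=(\mathbf y^1,\dots,\mathbf y^T)$ with $\mathbf y^0=\mathbf x^0$, define the operating cost and the wear by

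$$F(\mathbf y)=\sum_{k=1}^T\sum_{i\in\mathcal G}f_i^k(\mathbf y_i^k),\qquad W(\mathbf y)=\sum_{k=1}^T\sum_{i\in\mathcal G}\|\mathbf y_i^k-\mathbf y_i^{k-1}\|_i .$$

Call $\mathbf y$ *admissible* if $\mathbf y_i^k\in\mathcal Y_i^k$ and $\mathbf A\mathbf y^k\le\mathbf b^k$ for all $i$ and $k$. The clairvoyant minimizes $F+W$ over admissible trajectories.

*Assumption 2.* An admissible trajectory exists. □

An online controller learns $f_i^k$, $\mathcal Y_i^k$, and $\mathbf b^k$ at step $k$, and then chooses $\mathbf x^k$. It is *$c$-competitive* if its value of $F+W$ never exceeds $c$ times the clairvoyant's. No bound on the rate of change of the data is assumed.

### B. Proposed Algorithm

Fix $K>0$. The aggregator broadcasts prices $\boldsymbol\mu^k\ge\mathbf 0$, one for each row of (1). Each DER summarizes its past in a function of two variables. Starting from $\mathcal Y_i^0=\{\mathbf x_i^0\}$, $V_i^0=0$, and $\boldsymbol\mu^0=\mathbf 0$, it sets

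$$V_i^k(\mathbf x)=f_i^k(\mathbf x)+\min_{\mathbf x'\in\mathcal Y_i^{k-1}}\Big\{V_i^{k-1}(\mathbf x')+(\boldsymbol\mu^{k-1})^{\mathsf T}\mathbf A_i\mathbf x'+K\|\mathbf x-\mathbf x'\|_i\Big\}. \tag{3}$$

Let $\mathbb E$ denote the average over $\boldsymbol\theta$ uniform on $\Theta_i=\{\boldsymbol\theta:\|\boldsymbol\theta\|_{i,*}\le K\}$, and define

$$D_i^k(\mathbf c)=\mathbb E\min_{\mathbf x\in\mathcal Y_i^k}\big\{V_i^k(\mathbf x)+(\mathbf c-\boldsymbol\theta)^{\mathsf T}\mathbf x\big\}. \tag{4}$$

The inner minimum is concave and Lipschitz in $\mathbf c-\boldsymbol\theta$, and its gradient is the minimizer almost everywhere. Hence $\nabla D_i^k(\mathbf c)$ is the average of the minimizers and lies in $\mathcal Y_i^k$. This gradient is continuous, being the convolution of a bounded function with an integrable one.

**Forecast-free regulation**

**[S1]** Each DER updates $V_i^k$ by (3).

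**[S2]** The aggregator broadcasts a maximizer $\boldsymbol\mu^k$, over $\boldsymbol\mu\ge\mathbf 0$, of

$$\Psi^k(\boldsymbol\mu)=\sum_{i\in\mathcal G}D_i^k(\mathbf A_i^{\mathsf T}\boldsymbol\mu)-\boldsymbol\mu^{\mathsf T}(\mathbf b^k+\varepsilon\mathbf 1). \tag{5}$$

**[S3]** Each DER applies $\mathbf x_i^k=\nabla D_i^k(\mathbf A_i^{\mathsf T}\boldsymbol\mu^k)$.

The algorithm is deterministic. Step [S2] is a single-period concave maximization whose gradient is the vector of constraint residuals. The aggregator therefore needs only the aggregate response to trial prices. Costs and operating regions stay with the DERs.

### C. Performance of the Algorithm

Write $h_i^k(\mathbf x)=f_i^k(\mathbf x)+(\boldsymbol\mu^k)^{\mathsf T}\mathbf A_i\mathbf x$, and let $W_i$ be the wear of DER $i$.

*Lemma 1 (after [9]):* Under Assumption 1, let DER $i$ follow [S1] and [S3] for any sequence of prices. For every trajectory with $\mathbf y_i^0=\mathbf x_i^0$ and $\mathbf y_i^k\in\mathcal Y_i^k$,

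$$\sum_{k=1}^T h_i^k(\mathbf x_i^k)\le\sum_{k=1}^T h_i^k(\mathbf y_i^k)+KW_i(\mathbf y), \tag{6}$$

$$W_i(\mathbf x)\le\frac2K\sum_{k=1}^T\Big(h_i^k(\mathbf y_i^k)-\min_{\mathcal Y_i^k}h_i^k\Big)+2W_i(\mathbf y). \tag{7}$$

□

The main result follows.

*Theorem 1:* Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1]$, and take $K=2/\varepsilon$. Then [S1]–[S3] is well defined and has margin $\varepsilon$. For every horizon $T$ and every admissible $\mathbf y$,

$$F(\mathbf x)+W(\mathbf x)\le(1+\varepsilon)F(\mathbf y)+\Big(2+\frac2\varepsilon\Big)W(\mathbf y). \tag{8}$$

In particular, the controller is $(2+2/\varepsilon)$-competitive. □

The bound has no additive term, and it involves no Lipschitz constant, curvature, or condition number. For devices with $d$ coordinates, the same proof with $K=d/\varepsilon$ gives the factor $d+d/\varepsilon$ on wear.

*Remark 1 (unavoidable cost).* The guarantee survives subtraction of the cost that no controller can avoid. Shift each $f_i^k$ to have minimum zero, which leaves the algorithm unchanged. Let $B$ be the sum over $k$ of the least single-period operating cost achievable with margin $\varepsilon$. If $\mathbf z^k$ minimizes every device cost, then $(1-\varepsilon)\mathbf y^k+\varepsilon\mathbf z^k$ respects the margin by (2). Hence $B\le(1-\varepsilon)F(\mathbf y)$, and (8) gives

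$$F(\mathbf x)-B+W(\mathbf x)\le2\big(F(\mathbf y)-B\big)+(2+2/\varepsilon)W(\mathbf y).$$

*Remark 2 (AC benchmark).* Suppose that the scaled AC constraint functions differ from $\mathbf A\mathbf x-\mathbf b^k$ by at most $e$, entrywise and throughout the rating sets. Run the algorithm with $\mathbf b^k+e\mathbf 1$. Every AC-feasible trajectory is then admissible, so (8) holds against the global optimum of the nonconvex multi-period problem. The AC limits are exceeded by at most $\varepsilon+2e$.

### D. One Broadcast per Step

The architecture of [1] allows one measurement and one broadcast per step. Moreover, the actual outputs $\hat{\mathbf x}^k$ may lag the setpoints. We model this as follows.

*Assumption 3.* After step $k$, the aggregator measures $\hat{\mathbf g}^k$ with $\|\hat{\mathbf g}^k-(\mathbf A\hat{\mathbf x}^k-\mathbf b^k)\|_\infty\le e$. For a known $\Lambda\ge0$ and every $i$ and $T$,

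$$\sum_{k=1}^T\|\hat{\mathbf x}_i^k-\mathbf x_i^k\|_i\le\Lambda W_i(\mathbf x).$$

□

For devices initially at rest, the second condition holds under a delay of at most $\Lambda$ steps. It also holds under the response $\hat{\mathbf x}_i^k=\beta_i\hat{\mathbf x}_i^{k-1}+(1-\beta_i)\mathbf x_i^k$ with $0\le\beta_i\le\Lambda/(1+\Lambda)$.

Put $\Gamma=\max_{i,j}\|\mathbf a_{ji}\|_{i,*}>0$ and $\alpha=\varepsilon K/(4\Gamma(1+\Lambda))$. Set $\boldsymbol\mu^1=\mathbf 0$ and replace [S2] by the following rule.

**[S2′]** If some $\hat g_j^k$ exceeds $\varepsilon+e$, *flag* step $k$, and let $\boldsymbol\mu^{k+1}$ equal $\alpha$ in one such row and zero elsewhere. Otherwise let $\boldsymbol\mu^{k+1}=\mathbf 0$.

*Theorem 2:* Let Assumptions 1–3 hold, with $\varepsilon\in(0,1]$ and $K\ge4/\varepsilon$. Let $n_T$ be the number of flagged steps before step $T$. For every admissible $\mathbf y$, the setpoints produced by [S1], [S2′], and [S3] satisfy

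$$F(\mathbf x)+W(\mathbf x)\le(1+\varepsilon)F(\mathbf y)+(2+2K)W(\mathbf y), \tag{9}$$

$$n_T\le\frac{14\,\Gamma(1+\Lambda)}{\varepsilon^2}\Big(W(\mathbf y)+\frac{F(\mathbf y)}K\Big). \tag{10}$$

□

This controller needs no load data. When DERs have comparable wear prices and comparable shares of the swings, $\Gamma$ is of order $1/|\mathcal G|$, so (10) involves only per-device averages. Unlike Theorem 1, it does not enforce the margin at every step.

### E. DERs with Discrete Commands

The electrical structure of the feeder allows a different guarantee for discrete DERs. The tracking error can be reduced to the size of individual devices, and the margin can be measured against the voltage band, however large the swing.

*Assumption 4.*

1. DER $i$ chooses its active power from a fixed finite set whose consecutive levels are at most $\delta$ apart. Operating costs are zero, and wear is the total absolute change of active power.
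2. With $\mathbf p$ the vector of nodal DER injections, the voltages are $\mathbf R\mathbf p+\mathbf w^k$. Here $\mathbf R^{-1}$ is the Laplacian of a connected graph with positive weights, with the row and column of the substation node 0 deleted.
3. The limits $[V^{\min},V^{\max}]$ apply on a set $\mathcal M$ that contains every DER node. Exact tracking means $\mathbf 1^{\mathsf T}\mathbf p=P^k$. □

The LinDistFlow model [19] of a radial feeder has this form when the DERs share a ratio $\kappa=Q/P$ and $r+\kappa x>0$ on every line.

Here a benchmark trajectory is admissible if it tracks exactly and respects the voltage limits, and we again assume that one exists. It may use the whole interval between the extreme levels of each DER. Let $[\underline{\mathbf p},\overline{\mathbf p}]$ be the resulting box of nodal injections. Put

$$\Delta V=V^{\max}-V^{\min},\qquad \rho=\max_nR_{nn}.$$

The quantity $\rho\delta$ bounds the voltage change caused by one device step.

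The controller keeps a continuous vector $\mathbf p$ and the vector $\mathbf z$ of nodal injections given by the discrete commands. Initially they are equal. With $\mathbf q=\mathbf z-\mathbf p$, define

$$\phi_0=\rho\mathbf 1^{\mathsf T}\mathbf q,\qquad\phi_n=(\mathbf R\mathbf q)_n+\phi_0\quad(n\ne0).$$

Fix a voltage margin $\eta>0$.

**[D1]** Given $\mathbf w^k$ and $P^k$, let $\mathbf p^k$ minimize $\frac12(\mathbf p-\mathbf p^{k-1})^{\mathsf T}\mathbf R(\mathbf p-\mathbf p^{k-1})$ subject to $\mathbf p\in[\underline{\mathbf p},\overline{\mathbf p}]$, $\mathbf 1^{\mathsf T}\mathbf p=P^k$, and the voltage limits widened by $\eta$.

**[D2]** Move $\mathbf p$ along the segment from $\mathbf p^{k-1}$ to $\mathbf p^k$ in pieces of $\ell_1$ length at most $\delta$. After each piece, repeat the following while $\max_n|\phi_n|>2\rho\delta$. Choose a maximizing node with $q_n\phi_n>0$, and move one DER there by one level, downward if $\phi_n>0$ and upward otherwise.

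**[D3]** Dispatch the final commands.

*Theorem 3:* Under Assumption 4, steps [D1]–[D3] are well defined. At every step, the tracking error is at most $2\delta$ and the voltage limits are exceeded by at most $\eta+4\rho\delta$. For every horizon and every admissible $\mathbf y$, the total power switched is at most

$$\Big(9+\frac{6\,\Delta V}{\eta}\Big)W(\mathbf y). \tag{11}$$

□

For identical on/off devices, dividing by the device size turns (11) into a bound on the number of switching operations.

## IV. Limits of Forecast-Free Regulation

The lower bounds use a standard form of Kashin's theorem [20], which we prove with explicit constants.

*Lemma 2:* For $m\ge1$ and $n=1024m$, there are $\mathbf h_1,\dots,\mathbf h_m\in\{\pm1\}^n$ with the following property. For every $\boldsymbol\sigma\in\{\pm1\}^m$, some $\mathbf u\in[-1,1]^n$ satisfies $\mathbf h_t^{\mathsf T}\mathbf u=\sigma_t\sqrt n$ for all $t$. □

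Dense constraints of this kind are known to be hard to chase [10]. The next theorem shows that loads on a radial feeder can impose them, through the tracking constraint.

*Theorem 4:* For every integer $m\ge1$ and each setting below, there is a radial LinDistFlow feeder of depth two with $4096m$ DERs for which the conclusion below holds. The DERs have zero operating cost and control active power over fixed intervals.

1. There are two wear prices, and the margin is $\varepsilon\le1/(2048\sqrt m)$.
2. Wear prices are equal, voltage limits may be exceeded by $\eta\le\Delta V/(512\sqrt m)$, and the tracking error may not exceed a positive tolerance that depends on the feeder.

Consider any controller that respects these tolerances. It may be randomized and may see any fixed finite number of future steps. There are arbitrarily large $Z$ and sequences of loads and setpoints on which an admissible trajectory has wear at most $Z$, while the controller has expected wear at least $Z\sqrt m/768$. □

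Taking $m$ as large as permitted shows that the orders $1/\varepsilon$ in (8) and $\Delta V/\eta$ in (11) are optimal as the margin tends to zero. Taking zero margin gives the lower bound $\Omega(\sqrt{|\mathcal G|})$.

## V. Concluding Remarks

For convex DERs on a linearized network, a margin $\varepsilon$ limits the value of perfect foresight to a factor of order $1/\varepsilon$, and no controller achieves a better order in the worst case. The bound is attained by price coordination, with each DER remembering only its own costs and the prices it has received. For discrete DERs under Assumption 4, a size-independent bound holds together with tracking to within two device steps.

The results are analytical, and no simulations are reported. The constants in the upper and lower bounds are far apart. The analysis assumes exact evaluation of (3)–(5), and it covers AC nonlinearity only through a uniform error bound. State-of-charge constraints and hard ramp limits are outside the model. It remains open to what extent a margin relative to the voltage band suffices when wear prices differ or operating costs are present.

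## Appendix

### A. Proof of Lemma 1

Drop the index $i$. Let $\omega^0(\boldsymbol\theta)=-\boldsymbol\theta^{\mathsf T}\mathbf x^0$ and

$$\omega^k(\boldsymbol\theta)=\min\Big\{\sum_{s=1}^k\big(h^s(\mathbf z^s)+K\|\mathbf z^s-\mathbf z^{s-1}\|\big)-\boldsymbol\theta^{\mathsf T}\mathbf z^k\Big\},$$

where the minimum is over $\mathbf z^s\in\mathcal Y^s$ with $\mathbf z^0=\mathbf x^0$. By (3), this is the inner minimum in (4) at the price used in [S3]. If $\mathbf z^k(\boldsymbol\theta)$ is the endpoint of a minimizer, then

$$\mathbf x^k=\mathbb E\,\mathbf z^k(\boldsymbol\theta)=-\mathbb E\,\nabla\omega^k(\boldsymbol\theta).$$

For $\boldsymbol\theta\in\Theta$ we have $K\|\boldsymbol\Delta\|\ge\boldsymbol\theta^{\mathsf T}\boldsymbol\Delta$ for every $\boldsymbol\Delta$. Removing the last step of a minimizer therefore gives

$$\omega^k(\boldsymbol\theta)-\omega^{k-1}(\boldsymbol\theta)\ge h^k(\mathbf z^k(\boldsymbol\theta))\ge\min h^k. \tag{12}$$

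Using $\mathbf y$ as a candidate in the minimum gives

$$\omega^T(\boldsymbol\theta)-\omega^0(\boldsymbol\theta)\le\sum_kh^k(\mathbf y^k)+KW(\mathbf y)-\boldsymbol\theta^{\mathsf T}(\mathbf y^T-\mathbf x^0). \tag{13}$$

Average (12) over $\Theta$, apply Jensen's inequality to $h^k$, and sum over $k$. Since $\mathbb E\boldsymbol\theta=\mathbf 0$, (13) yields (6).

For (7), let $\mathbf n$ be the outward Euclidean unit normal of $\Theta$. The divergence theorem and $\oint\mathbf n\,ds=\mathbf 0$ give

$$\mathbf x^k-\mathbf x^{k-1}=-\frac1{|\Theta|}\oint_{\partial\Theta}\big(\omega^k-\omega^{k-1}-\min h^k\big)\,\mathbf n\,ds.$$

The scalar factor is nonnegative by (12). Almost everywhere on the boundary, $\boldsymbol\theta^{\mathsf T}\mathbf n=K\|\mathbf n\|$. Moreover, $d\pi=\boldsymbol\theta^{\mathsf T}\mathbf n\,ds/(2|\Theta|)$ is a symmetric probability measure. Hence

$$K\|\mathbf x^k-\mathbf x^{k-1}\|\le2\int\big(\omega^k-\omega^{k-1}-\min h^k\big)\,d\pi.$$

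Sum over $k$, and use (13) together with $\int\boldsymbol\theta\,d\pi=\mathbf 0$. ∎

### B. Proof of Theorem 1

We first record two consequences of Lemma 1 that hold for any nonnegative prices. Put $S=\sum_k\|\boldsymbol\mu^k\|_1$. Summing (6) over the DERs gives

$$F(\mathbf x)+\sum_k(\boldsymbol\mu^k)^{\mathsf T}\mathbf A(\mathbf x^k-\mathbf y^k)\le F(\mathbf y)+KW(\mathbf y). \tag{14}$$

Since $f_i^k\ge0$,

$$h_i^k(\mathbf y_i^k)-\min h_i^k\le f_i^k(\mathbf y_i^k)+\sum_j\mu_j^k\max_{\mathbf x\in\mathcal X_i}\mathbf a_{ji}^{\mathsf T}(\mathbf y_i^k-\mathbf x).$$

Summing (7) over the DERs and using (2) therefore gives

$$W(\mathbf x)\le\frac2K\big(F(\mathbf y)+S\big)+2W(\mathbf y). \tag{15}$$

Now consider [S2]. From (4), $D_i^k(\mathbf c)\le V_i^k(\mathbf y_i^k)+\mathbf c^{\mathsf T}\mathbf y_i^k$. Admissibility of $\mathbf y$ then gives

$$\Psi^k(\boldsymbol\mu)\le\sum_iV_i^k(\mathbf y_i^k)-\varepsilon\|\boldsymbol\mu\|_1\qquad(\boldsymbol\mu\ge\mathbf 0),$$

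so a maximizer exists. As $\Psi^k$ is differentiable, the maximizer satisfies

$$\mathbf A\mathbf x^k\le\mathbf b^k+\varepsilon\mathbf 1,\qquad(\boldsymbol\mu^k)^{\mathsf T}(\mathbf A\mathbf x^k-\mathbf b^k-\varepsilon\mathbf 1)=0.$$

The first relation is the margin. The second, with $\mathbf A\mathbf y^k\le\mathbf b^k$, shows that the sum in (14) is at least $\varepsilon S$. For $K=2/\varepsilon$, (14) and (15) become

$$F(\mathbf x)\le F(\mathbf y)+\tfrac2\varepsilon W(\mathbf y)-\varepsilon S,\qquad W(\mathbf x)\le\varepsilon F(\mathbf y)+\varepsilon S+2W(\mathbf y).$$

Adding them cancels $S$ and proves (8). ∎

### C. Proof of Theorem 2

Here $S=\alpha n_T$. Suppose step $k<T$ is flagged in row $j$. Then $(\mathbf A(\hat{\mathbf x}^k-\mathbf y^k))_j\ge\hat g_j^k-e>\varepsilon$, and so

$$\big(\mathbf A(\mathbf x^{k+1}-\mathbf y^{k+1})\big)_j\ge\varepsilon-\Gamma\sum_i\Big(\|\hat{\mathbf x}_i^k-\mathbf x_i^k\|_i+\|\mathbf x_i^{k+1}-\mathbf x_i^k\|_i+\|\mathbf y_i^{k+1}-\mathbf y_i^k\|_i\Big).$$

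Multiply by $\alpha$ and sum over the flagged steps. By Assumption 3 and the choice of $\alpha$, the sum in (14) is at least

$$\varepsilon S-\frac{\varepsilon K}4\big(W(\mathbf x)+W(\mathbf y)\big).$$

Bounding $W(\mathbf x)$ by (15) gives

$$F(\mathbf x)+\frac\varepsilon2S\le\Big(1+\frac\varepsilon2\Big)F(\mathbf y)+\Big(1+\frac{3\varepsilon}4\Big)KW(\mathbf y). \tag{16}$$

The right side is at most $\frac74(F(\mathbf y)+KW(\mathbf y))$. Since $F(\mathbf x)\ge0$, substituting $S=\alpha n_T$ proves (10). Finally, $2/K\le\varepsilon/2$, so adding (15) to (16) proves (9). ∎

### D. Proof of Theorem 3

In this proof $\mathbf y^k$ denotes the nodal injections of the benchmark, so that $\sum_k\|\mathbf y^k-\mathbf y^{k-1}\|_1\le W(\mathbf y)$. Problem [D1] is feasible because $\mathbf y^k$ satisfies its constraints.

*Step 1: movement is controlled by the voltage multipliers.* Fix $k$ and put $\boldsymbol\Delta=\mathbf p^k-\mathbf p^{k-1}$. The optimality conditions of [D1] are

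$$\mathbf R\boldsymbol\Delta+\mathbf R\boldsymbol\mu^k+\lambda\mathbf 1+\boldsymbol\nu=\mathbf 0. \tag{17}$$

Here $\mu_n^k$ is positive only where the widened upper voltage limit is active, and negative only where the lower one is. Likewise, $\nu_n>0$ only if $p_n^k=\overline p_n$, and $\nu_n<0$ only if $p_n^k=\underline p_n$. In particular, $\nu_n\Delta_n\ge0$.

Put $\psi_0=\lambda$ and $\psi_n=-\nu_n$ for $n\ne0$. By (17), $\psi_n-\psi_0=(\mathbf R(\boldsymbol\Delta+\boldsymbol\mu^k))_n$. The full Laplacian $\mathbf L$ thus satisfies

$$(\mathbf L\boldsymbol\psi)_n=\Delta_n+\mu_n^k\quad(n\ne0),\qquad(\mathbf L\boldsymbol\psi)_0=-\mathbf 1^{\mathsf T}(\boldsymbol\Delta+\boldsymbol\mu^k).$$

Let $s_n=\operatorname{sign}\psi_n$, except that $s_n=-\operatorname{sign}\Delta_n$ when $n\ne0$ and $\psi_n=0$. Then $s_n\Delta_n=-|\Delta_n|$ for all $n\ne0$. Also $(s_a-s_b)(\psi_a-\psi_b)\ge0$ on every edge $(a,b)$, so $\mathbf s^{\mathsf T}\mathbf L\boldsymbol\psi\ge0$. Expanding this inequality gives

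$$\|\boldsymbol\Delta\|_1\le2\|\boldsymbol\mu^k\|_1+|\mathbf 1^{\mathsf T}\boldsymbol\Delta|\le2\|\boldsymbol\mu^k\|_1+\|\mathbf y^k-\mathbf y^{k-1}\|_1. \tag{18}$$

The last step uses $\mathbf 1^{\mathsf T}\mathbf p^k=\mathbf 1^{\mathsf T}\mathbf y^k$ for all $k\ge0$.

*Step 2: the multipliers are controlled by the benchmark.* Put $\mathbf d^k=\mathbf p^k-\mathbf y^k$. Then $\mathbf 1^{\mathsf T}\mathbf d^k=0$ and $\boldsymbol\nu^{\mathsf T}\mathbf d^k\ge0$. The vector $\mathbf R\mathbf d^k$ is the difference of the two voltage profiles, so $\mu_n^k(\mathbf R\mathbf d^k)_n\ge\eta|\mu_n^k|$. By (17),

$$(\mathbf d^k)^{\mathsf T}\mathbf R\boldsymbol\Delta\le-\eta\|\boldsymbol\mu^k\|_1.$$

At DER nodes, $|(\mathbf R\mathbf d^k)_n|\le\Delta V+\eta$. For $\Phi^k=\frac12(\mathbf d^k)^{\mathsf T}\mathbf R\mathbf d^k$, convexity gives

$$\Phi^k-\Phi^{k-1}\le(\mathbf d^k)^{\mathsf T}\mathbf R(\mathbf d^k-\mathbf d^{k-1})\le-\eta\|\boldsymbol\mu^k\|_1+(\Delta V+\eta)\|\mathbf y^k-\mathbf y^{k-1}\|_1.$$

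Sum over $k$, using $\Phi^0=0\le\Phi^T$. With (18), this yields

$$\sum_k\|\mathbf p^k-\mathbf p^{k-1}\|_1\le\Big(3+\frac{2\Delta V}\eta\Big)W(\mathbf y). \tag{19}$$

*Step 3: rounding.* Connect node 0 to ground through a resistance $\rho$, and inject currents $\mathbf q$ at the other nodes, with $q_0=0$. The node potentials are then the $\phi_n$.

If their maximum is positive, a strictly positive current leaves the set of maximizers, because the graph is connected to ground. Some maximizer therefore has $q_n>0$. There $z_n>p_n\ge\underline p_n$, so some DER at that node can step down. The argument for a negative minimum is symmetric. The choice in [D2] is thus always possible.

Let $\tilde{\mathbf R}=\mathbf R+\rho\mathbf 1\mathbf 1^{\mathsf T}$ and $E=\frac12\mathbf q^{\mathsf T}\tilde{\mathbf R}\mathbf q$. The entries of $\tilde{\mathbf R}$ have magnitude at most $2\rho$, and $\partial E/\partial q_n=\phi_n$.

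- A device step of size $a\le\delta$ decreases $E$ by at least $2\rho\delta a-\rho a^2\ge\rho\delta a$. The level sets are finite, so the loop terminates.
- A piece of length $a\le\delta$ starts from a state with $\max_n|\phi_n|\le2\rho\delta$. It increases $E$ by at most $2\rho\delta a+\rho a^2\le3\rho\delta a$.

Since $E$ starts at zero and is nonnegative, the total power switched is at most three times the left side of (19). This proves (11). At dispatch,

$$|\mathbf 1^{\mathsf T}\mathbf q|=|\phi_0|/\rho\le2\delta,\qquad |(\mathbf R\mathbf q)_n|=|\phi_n-\phi_0|\le4\rho\delta,$$

which gives the two error bounds. ∎

### E. Proof of Lemma 2

Let $\mathbf H$ be an $n\times m$ matrix of independent uniform signs, and fix a unit vector $\boldsymbol\lambda\in\mathbb R^m$.

For $\mathbf s\in\{\pm1\}^n$, Hoeffding's inequality gives $\Pr(\mathbf s^{\mathsf T}\mathbf H\boldsymbol\lambda>3n)\le \exp(-9n/2)$. Take a union bound over $\mathbf s$ and over a $\frac12$-net of the sphere with at most $5^m\le5^n$ points. Except with probability $(10\exp(-9/2))^n<0.12$, we obtain $\|\mathbf H\boldsymbol\lambda\|_1\le6n\|\boldsymbol\lambda\|_2$ for all $\boldsymbol\lambda$.

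For a fixed unit vector, each entry of $\mathbf H\boldsymbol\lambda$ has second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, its magnitude is at least $\frac12$ with probability at least $\frac3{16}$. The entries are independent. By Hoeffding's inequality, at least $n/8$ of them are that large, except with probability $\exp(-n/128)$. In that case $\|\mathbf H\boldsymbol\lambda\|_1\ge n/16$.

Apply this on a $\frac1{200}$-net with at most $401^m$ points. The failure probability is at most $401^m\exp(-8m)<0.14$. Hence some $\mathbf H$ satisfies both estimates, and for all $\boldsymbol\lambda$,

$$\|\mathbf H\boldsymbol\lambda\|_1\ge\Big(\frac1{16}-\frac6{200}\Big)n\|\boldsymbol\lambda\|_2\ge\frac n{32\sqrt m}\|\boldsymbol\lambda\|_1=\sqrt n\,\|\boldsymbol\lambda\|_1.$$

The two ends are the support functions of $\mathbf H^{\mathsf T}[-1,1]^n$ and $[-\sqrt n,\sqrt n]^m$. The first set therefore contains the second. Take the $\mathbf h_t$ to be the columns of $\mathbf H$. ∎

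### F. Proof of Theorem 4

*The feeder.* Let $n=1024m$. Attach $2n$ laterals to the substation, indexed by $l\in\{1,\dots,n\}\times\{\pm1\}$. Each has a line of resistance 1 to a middle node, followed by a line of resistance $r$ to a tip node. Take $r=1$ in setting 1 and $r=1/m$ in setting 2. Voltages are measured from the center of the band, in units that make the band $[-1,1]$.

The tip DER injects $u_l/r$ with $u_l\in[-1,1]$, and has wear price $mr$. The middle DER has range $[-1-1/r,\,1+1/r]$ and wear price 1. All DERs start at zero. Write $P_l$ for the total DER injection on lateral $l$. The DERs contribute $P_l$ to the middle voltage and $P_l+u_l$ to the tip voltage. A change $\Delta\mathbf u$ costs $m\|\Delta\mathbf u\|_1$ in tip wear.

We allow the controller a voltage excess of $\eta_0=1/(8\sqrt n)$ and a tracking error of $2n\eta_0$. This covers setting 2, where $\Delta V=2$. In setting 1, the voltage swings are at most 8 and the feeder-head swing is $12n$. Since $8\varepsilon\le\eta_0$, that setting is covered too.

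*The input.* With $\mathbf h_t$ from Lemma 2, let $\mathcal S_t=\{(a,h_{t,a}):1\le a\le n\}$. A round consists of stages $t=1,\dots,m$, with fresh independent uniform signs $\sigma_t$.

In stage $t$, the uncontrolled injections produce the voltage offset $-\sigma_t$ at the tip of each lateral in $\mathcal S_t$ and at the middle of every other lateral. All remaining offsets are zero. Such injections exist because the voltage sensitivity matrix is invertible. The substation setpoint is chosen to require $\sum_lP_l=-\sigma_t\sqrt n$. Each stage lasts one step longer than the controller's forecast window.

*The benchmark.* Given the signs of a round, take $\mathbf u$ from Lemma 2 and put $u^*_{(a,s)}=su_a$. Then $\sum_{l\in\mathcal S_t}u_l^*=\sigma_t\sqrt n$. Hold $\mathbf u^*$ throughout the round. In stage $t$, use the middle DERs to make $P_l=-u_l^*$ on $\mathcal S_t$ and $P_l=0$ elsewhere.

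Tracking is then exact. Nodes with an offset have voltage $-\sigma_t$, and the others have voltage $\pm u_l^*$. The trajectory is therefore admissible. Per round, tip wear is at most $4nm$, and middle wear is at most $4n/r+4nm\le8nm$. The total is at most $12nm$.

*The controller.* In stage $t$, the voltage limits imply

$$\sigma_t(P_l+u_l)\ge-\eta_0\quad(l\in\mathcal S_t),\qquad\sigma_tP_l\ge-\eta_0\quad(l\notin\mathcal S_t).$$

Tracking implies $\sigma_t\sum_lP_l\le-\sqrt n+2n\eta_0$. Summing over the laterals gives

$$\sigma_t\sum_{l\in\mathcal S_t}u_l\ge\sqrt n-4n\eta_0=\frac{\sqrt n}2. \tag{20}$$

Let $\mathbf u$ and $\mathbf u'$ be the controller's vectors at the first steps of this stage and of the preceding one, with $\mathbf u'=\mathbf 0$ for the very first stage. The vector $\mathbf u'$ is independent of $\sigma_t$, which had not yet entered the forecast window. Taking expectations over the signs and the controller's randomness,

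$$\mathbb E\|\mathbf u-\mathbf u'\|_1\ge\mathbb E\Big[\sigma_t\sum_{l\in\mathcal S_t}(u_l-u_l')\Big]\ge\frac{\sqrt n}2.$$

The expected wear per round is thus at least

$$\frac{m^2\sqrt n}2=12nm\cdot\frac{\sqrt m}{768}.$$

Play any number of rounds, and let $Z$ be $12nm$ times that number. By averaging, some fixed sequence of signs gives the controller expected wear at least $Z\sqrt m/768$. ∎
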